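# Certifying Monotonicity of Linearly Coupled Games: The Exact Constant and a Matching Hardness Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed methods for selecting variational generalized Nash equilibria (v-GNEs) of linearly coupled games rely on monotonicity. This paper asks whether a monotone game of this class is always a monotone linear-quadratic game plus convex local terms, so that one matrix per agent certifies it. For continuous convex local costs on compact convex sets of dimension at most $n$, the answer is yes once the coupling is divided by $K_n=1+2(n-1)/\pi$. No smaller constant works for all numbers of agents. If all agents share one fixed strongly convex local cost, the best constant is the squared Gaussian type-2 constant $\tau$ of a norm determined by that cost. Monotonicity can then be tested in polynomial time within every fixed factor above $\tau$, and is NP-hard to test within every factor in $[1,\tau)$. Finally, in a monotone game with symmetric coupling, every local cost is quadratic on the v-GNE set, and this set is a polytope when strategies are scalar.**

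***Index Terms*—Computational complexity, generalized Nash equilibrium (GNE), linearly coupled games, merely monotone games, semidefinite certificates.**

## I. Introduction

In a linearly coupled game, each agent pays a convex local cost plus bilinear terms that link it to its neighbors. Cournot markets with affine prices and regularized polymatrix games have this form. The structure suits distributed proximal methods, and it has been used both to compute a v-GNE [1] and to select one among many [2], [3]. In particular, He and Wang [3] study selection in merely monotone games of this class, with step sizes that each agent chooses from its own data.

Monotonicity, however, is a joint property of all the agents, and convexity of the local costs does not imply it (see Remark 1). Since the only nonlinearities are local, one may hope for a simple certificate. Each agent would report a quadratic lower bound on the curvature of its cost, and one matrix inequality would settle the matter. This raises two questions. *Does every monotone linearly coupled game have such a certificate? If not, can any efficient test do better?*

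Sufficient conditions for monotonicity go back to Rosen [4]. The tests in [5]–[7] compare a scalar curvature bound for each agent with the strength of the interaction. The splitting condition in [8] is necessary for quadratic games but not in general. Closest to the present work, [9] proves that monotonicity of polynomial games is NP-hard to decide and gives a convergent sum-of-squares hierarchy. That hardness is inherited from deciding convexity of a polynomial in many variables, and the required level of the hierarchy depends on the game. To our knowledge, neither the loss of quadratic certificates nor the approximation threshold has been determined for linearly coupled games.

We obtain three results, for continuous convex local costs on compact convex sets and symmetric coupling.

1) Every monotone game with strategies of dimension at most $n$ has a certificate after its coupling is divided by
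$$K_n=1+\frac{2}{\pi}(n-1),$$
whatever the number of agents and the network. This constant is optimal. For a common strongly convex local cost, the optimal constant is a number $\tau\in[1,K_n]$ defined by that cost alone (Theorems 1 and 3).

2) For each fixed common strongly convex cost, $\tau$ is also the threshold for all polynomial-time tests, unless P = NP (Theorem 4). Hardness already occurs for one separable cubic cost on a triangle.

3) In every monotone game, certified or not, the local costs are exactly quadratic on the v-GNE set. With scalar strategies this set is a polytope, even for nonsmooth costs (Theorem 2).

Several ideas are borrowed. Gaussian averaging against a semidefinite dual appears in the matrix cube theorem [10]. Type 2 governs factorization through Hilbert space [11], and its role in quadratic maximization is developed in [12]. Combining a subspace of consistent labelings with the central limit theorem follows [13], [14]. We need a mean-square version of that construction, which we derive from the smoothing of [15] and the multiplicative game parameter of [16].

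Section II collects the tools and Section III states the problem. Section IV constructs the certificates and determines their loss. Section V treats arbitrary efficient tests, Section VI gives examples, and Section VII concludes.

## II. Preliminary

### A. Notations

The Euclidean, sum and maximum norms are $|u|$, $|u|_1$ and $|u|_\infty$. For symmetric matrices, $\langle Q,X\rangle=\operatorname{tr}(QX)$, and $\succeq$ is the semidefinite order. The block diagonal matrix with blocks $Q_1,\dots,Q_N$ is $\operatorname{diag}(Q_i)$. The interior and affine hull of a set are denoted by int and aff. A subspace is rational if it is given by rational equations.

### B. Gaussian Vectors

Let $g_1,g_2,\dots$ be independent standard Gaussian variables, and let $g_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$. For any seminorm, Jensen's inequality gives
$$\Sigma\preceq\Sigma'\ \Longrightarrow\ \mathbb E\|g_\Sigma\|^2\le\mathbb E\|g_{\Sigma'}\|^2. \tag{1}$$
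If $Z,Z'$ are jointly Gaussian standard variables with correlation $r$, then
$$\mathbb E|ZZ'|\le\frac2\pi+\Big(1-\frac2\pi\Big)r^2. \tag{2}$$
Indeed, the Hermite expansion of the even function $|t|$ writes the left side as $\sum_{k\ge0}a_kr^{2k}$, with $a_k\ge0$, $a_0=2/\pi$ and $\sum_ka_k=1$.

The *squared Gaussian type-2 constant* of a seminorm is the least $\tau\ge1$ such that every finite family $(v_a)$ satisfies
$$\mathbb E\Big\|\sum_ag_av_a\Big\|^2\le\tau\sum_a\|v_a\|^2. \tag{3}$$

### C. Complexity Theory

We use the PCP theorem in the following form [17]. There is $\varepsilon_0>0$ such that, for 3-CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from *$\varepsilon_0$-unsatisfiable* ones. The latter are those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

## III. Game Formulation & Quadratic Certificates

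### A. Game Formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Theta_i\subset\mathbb R^{n_i}$ and has the cost
$$J_i(x_i,x_{-i})=\ell_i(x_i)+\Big\langle\sum_{j\ne i}C_{ij}x_j,\,x_i\Big\rangle .$$
Put $n=\max_in_i$, $\Theta=\prod_i\Theta_i$ and $\mathcal X=\{x\in\Theta:Ax\le b\}$. The *coupling matrix* $C$ has off-diagonal blocks $C_{ij}$ and zero diagonal blocks.

*Assumption 1:* Each $\Theta_i$ is compact and convex with nonempty interior, each $\ell_i$ is convex and continuous on $\Theta_i$, and $\mathcal X\ne\emptyset$.

*Assumption 2:* $C=C^T$.

Both assumptions hold throughout. The interior condition can always be met by taking coordinates on $\operatorname{aff}\Theta_i$.

*Definition 1:* The game is *monotone* if $F(x)=\prod_i\partial\ell_i(x_i)+Cx$ is monotone on $\operatorname{int}\Theta$.

By integration along segments and continuity, this is equivalent to convexity on $\Theta$ of the potential
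$$P(x)=\sum_i\ell_i(x_i)+\tfrac12x^TCx .$$
A v-GNE is a point $x\in\mathcal X$ with $\sum_i(\ell_i(y_i)-\ell_i(x_i))+\langle Cx,y-x\rangle\ge0$ for all $y\in\mathcal X$. In a monotone game, the v-GNE set is $\mathcal X^*=\arg\min_{\mathcal X}P$.

*Remark 1:* Definition 1 is exactly what makes the primal-dual operator of [3, Eq. (12)] monotone, since its other terms are normal cones, a constant and a skew-symmetric map. It must be read as an additional hypothesis in [3, Lemma 3]. For instance, two scalar agents with $\ell_i=0$ and $C_{12}=1$ have convex local costs, but $F(x)=(x_2,x_1)$ is not monotone.

### B. Quadratic Certificates

Agent $i$ can determine from its own cost the set
$$\mathcal Q_i=\{Q\succeq0:\ \ell_i(x_i)-\tfrac12x_i^TQx_i\text{ is convex on }\Theta_i\}.$$

*Definition 2:* A *certificate* is a choice of $Q_i\in\mathcal Q_i$ with $\operatorname{diag}(Q_i)+C\succeq0$.

A certificate writes $P$ as a convex quadratic function plus convex local terms, so it proves monotonicity.

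To measure curvature, let $s>0$ and define
$$q_i^s(u)=\inf\frac{\langle\xi'-\xi,u\rangle}{s},\qquad q_i(u)=\inf_{s>0}q_i^s(u).$$
The first infimum is over $x,x+su\in\operatorname{int}\Theta_i$, $\xi\in\partial\ell_i(x)$ and $\xi'\in\partial\ell_i(x+su)$. The function $q_i$ is finite, nonnegative, even and homogeneous of degree two. For a $C^2$ cost, $q_i(u)=\inf_xu^T\nabla^2\ell_i(x)u$.

The convex envelope of $q_i$ has the same four properties, so it is the square of a seminorm:
$$\|u\|_i^2=\inf\{\mathbb E\,q_i(w):\ w\text{ a finitely supported random vector},\ \mathbb Ew=u\}. \tag{4}$$
We call $\|\cdot\|_i$ the *curvature seminorm* and write $\tau_i$ for its constant in (3). By construction, it is the largest seminorm satisfying
$$\langle\xi'-\xi,x'-x\rangle\ge\|x'-x\|_i^2 \tag{5}$$
for all interior points $x,x'$ and their subgradients $\xi,\xi'$. Hence
$$\mathcal Q_i=\{Q\succeq0:\ u^TQu\le\|u\|_i^2\text{ for all }u\},$$
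which is compact and convex. Finally, define
$$\rho(C)=\inf\Big\{r\ge0:\ r\sum_i\|u_i\|_i^2+u^TCu\ge0\text{ for all }u\Big\},$$
$$\bar\rho(C)=\inf\{r\ge0:\ r\operatorname{diag}(Q_i)+C\succeq0\text{ for some }Q_i\in\mathcal Q_i\}.$$
For $t>0$, the game with coupling $tC$ has a certificate if and only if $t\bar\rho(C)\le1$. By Lemma 1 below, it is monotone if and only if $t\rho(C)\le1$. Thus $\bar\rho/\rho$ is the loss of the certificate.

*Remark 2:* Only the symmetric part of $C$ affects monotonicity. All results except Theorem 2 therefore extend to nonsymmetric couplings on replacing $C$ by $(C+C^T)/2$.

## IV. Certificate Development & Tightness Analysis

### A. Certificate Development

*Lemma 1:* The game is monotone if and only if
$$\sum_i\|u_i\|_i^2+u^TCu\ge0\quad\text{for all }u. \tag{6}$$

*Proof:* Sufficiency follows from (5).

For necessity, we first show that $q_i^s(u)\to q_i(u)$ as $s\downarrow0$. Let $x,\xi,\xi'$ be admissible for $q_i^t(u)$. For $s<t$, let $k$ be the largest integer with $ks<t$. Put $\xi_0=\xi$ and choose $\xi_j\in\partial\ell_i(x+jsu)$ for $1\le j\le k$. Telescoping and monotonicity of $\partial\ell_i$ give
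$$ks\,q_i^s(u)\le\langle\xi_k-\xi_0,u\rangle\le\langle\xi'-\xi,u\rangle .$$
Since $ks\to t$, taking infima gives $\limsup_{s\downarrow0}q_i^s(u)\le q_i(u)$, as required.

Now apply monotonicity of $F$ at $x$ and $x+su$, with $s$ small. The base points and subgradients of different agents can be chosen independently, so $\sum_iq_i^s(u_i)+u^TCu\ge0$. Letting $s\downarrow0$ gives
$$\sum_iq_i(u_i)+u^TCu\ge0 .$$
Substitute independent, finitely supported random vectors $w_i$ with means $u_i$. The diagonal blocks of $C$ vanish, so $\mathbb E\,w^TCw=u^TCu$. Taking expectations and using (4) proves (6). ■

*Lemma 2:* One has $\tau_i\le K_{n_i}$. Equality holds for the entropic cost
$$\ell(x)=\sum_ax_a\ln x_a\quad\text{on}\quad\Big\{x\ge0:\ \sum_ax_a\le1\Big\}. \tag{7}$$

*Proof:* Take nonzero vectors $v_a$ spanning a space of dimension $d\le n_i$. Give this space the inner product in which $g=\sum_ag_av_a$ is a standard Gaussian vector. Write $v_a=\sqrt{c_a}\,\hat v_a$ with $\hat v_a$ of unit length, and put $w_a=\|\hat v_a\|_i$ and $r_{aa'}=\langle\hat v_a,\hat v_{a'}\rangle$. Since the covariance of $g$ is the identity,
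$$g=\sum_ac_a\langle g,\hat v_a\rangle\hat v_a,\qquad\sum_ac_a=d,\qquad\sum_{a'}c_{a'}r_{aa'}^2=1 .$$
The triangle inequality and (2) give
$$\mathbb E\|g\|_i^2\le\frac2\pi\Big(\sum_ac_aw_a\Big)^2+\Big(1-\frac2\pi\Big)\sum_{a,a'}c_ac_{a'}w_aw_{a'}r_{aa'}^2 .$$
By Cauchy–Schwarz, the squared sum is at most $d\sum_ac_aw_a^2$. By $2w_aw_{a'}\le w_a^2+w_{a'}^2$, the double sum is at most $\sum_ac_aw_a^2$. As $\sum_ac_aw_a^2=\sum_a\|v_a\|_i^2$, the bound follows.

For (7), Cauchy–Schwarz gives $q(u)=\inf_x\sum_au_a^2/x_a=|u|_1^2$. The standard basis then attains the bound, since
$$\mathbb E|g_I|_1^2=n_i+\frac2\pi n_i(n_i-1)=n_iK_{n_i}.\qquad■$$

*Lemma 3:* For every $\Sigma\succeq0$ there is $Q\in\mathcal Q_i$ with $\mathbb E\|g_\Sigma\|_i^2\le\tau_i\langle Q,\Sigma\rangle$. Moreover, $\tau_i=1$ if and only if $\|\cdot\|_i^2$ is a quadratic form.

*Proof:* On symmetric matrices define
$$\psi(X)=\inf\Big\{\sum_a\|v_a\|_i^2:\ \sum_av_av_a^T\succeq X\Big\}.$$
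This function is finite and sublinear. Hence some symmetric $Q$ satisfies $\langle Q,\cdot\rangle\le\psi$ with equality at $\Sigma$. Since $\psi(-uu^T)=0$ and $\psi(uu^T)\le\|u\|_i^2$, we have $Q\in\mathcal Q_i$. By (1) and (3), $\mathbb E\|g_\Sigma\|_i^2\le\tau_i\psi(\Sigma)$.

If $\tau_i=1$, take $\Sigma=I$. The continuous nonnegative function $\|u\|_i^2-u^TQu$ then has Gaussian mean zero, so it vanishes. Conversely, a quadratic form satisfies (3) with $\tau=1$. ■

*Theorem 1:* Under Assumptions 1 and 2, every monotone game admits $Q_i\in\mathcal Q_i$ with
$$\operatorname{diag}(\tau_iQ_i)+C\succeq0. \tag{8}$$
Consequently, for every coupling matrix,
$$\rho(C)\le\bar\rho(C)\le(\max_i\tau_i)\,\rho(C)\le K_n\,\rho(C). \tag{9}$$

*Proof:* Let $X\succeq0$ have trace one and diagonal blocks $X_{ii}$. Average (6) over $u=g_X$ and apply Lemma 3 to each $X_{ii}$. This gives $Q_i\in\mathcal Q_i$, depending on $X$, with
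$$\langle\operatorname{diag}(\tau_iQ_i)+C,\,X\rangle\ge0 .$$
The expression is affine in $(Q_i)$ and in $X$, and both range over compact convex sets. By the minimax theorem, one choice of $(Q_i)$ works for all $X$. This is (8).

Applying (8) to $C/r$ for each $r>\rho(C)$ gives the middle inequality of (9). The first follows from the definitions and the last from Lemma 2. ■

*Remark 3:* For scalar strategies, the game is monotone exactly when $\operatorname{diag}(m_i)+C\succeq0$, where $m_i\ge0$ is the strong convexity modulus of $\ell_i$. In general, Lemma 1 and John's ellipsoid theorem already give (9) with $n$ in place of $K_n$. That argument cannot be sharp for $n\ge2$, whereas Theorem 3 shows that (8) is sharp for each strongly convex cost.

### B. The Equilibrium Set

Convex quadratic programs have polyhedral solution sets [18]. Lemma 1 shows that much of this structure survives for arbitrary convex local costs, even when no certificate exists.

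*Theorem 2:* Let Assumptions 1 and 2 hold and let the game be monotone. Let $\mathcal X_i^*$ be the projection of $\mathcal X^*$ on the strategy of agent $i$. Then $\ell_i$ agrees on $\mathcal X_i^*$ with a polynomial of degree at most two, and
$$\mathcal X^*=\operatorname{aff}\mathcal X^*\ \cap\ \prod_i\mathcal X_i^*\ \cap\ \{x:Ax\le b\}. \tag{10}$$
If every $n_i=1$, then $\mathcal X^*$ is a polytope.

*Proof:* For $x_i\pm d_i\in\Theta_i$, put $D_i=\ell_i(x_i+d_i)+\ell_i(x_i-d_i)-2\ell_i(x_i)$. Integrating (5) gives $D_i\ge\|d_i\|_i^2$ in the interior, and continuity extends this to $\Theta_i$. If $x\pm d\in\mathcal X^*$, then $x\in\mathcal X^*$ and
$$0=P(x+d)+P(x-d)-2P(x)=\sum_iD_i+d^TCd\ge\sum_i\|d_i\|_i^2+d^TCd\ge0 .$$
Any two points of $\mathcal X_i^*$ come from two points of $\mathcal X^*$. Hence $D_i=\|d_i\|_i^2$ whenever $x_i\pm d_i\in\mathcal X_i^*$.

If $\mathcal X_i^*$ is not a singleton, mollify $\ell_i$ within $\operatorname{aff}\mathcal X_i^*$ near a relative interior point $x_i^0$. The resulting smooth function has the same second differences for small $d_i$. Its Hessian form therefore equals $\|\cdot\|_i^2$ on the directions parallel to $\mathcal X_i^*$, so $\|\cdot\|_i^2$ is quadratic there. The continuous function $\ell_i(x_i)-\frac12\|x_i-x_i^0\|_i^2$ thus has zero second differences on $\mathcal X_i^*$, and is affine on it.

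It follows that $P$ agrees with a polynomial on $\prod_i\mathcal X_i^*$. This polynomial equals $\min_{\mathcal X}P$ on the convex set $\mathcal X^*$, hence on its affine hull. Every point on the right of (10) is therefore feasible and optimal. The reverse inclusion is clear. For $n_i=1$, each $\mathcal X_i^*$ is a compact interval. ■

*Remark 4:* Linear coupling is essential. If scalar agents share as their cost the squared distance to a compact convex subset of $\mathcal X$, the game is monotone and that subset is its v-GNE set.

### C. Tightness Analysis

In this subsection and in Section V, all agents share one strategy set in $\mathbb R^n$ and one strongly convex cost $\ell$. The curvature seminorm is then a norm, and we write $\|\cdot\|$, $\mathcal Q$ and $\tau$ without an index.

Fix $0<\kappa<\tau$ and a family $v_1,\dots,v_m$ that violates (3) with $\kappa$ in place of $\tau$. By appending small vectors and perturbing, we may take the family rational and spanning. Let $V$ be uniform on the list $\pm v_1,\dots,\pm v_m$, and put
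$$S=\mathbb E\,VV^T,\qquad\alpha=\mathbb E\|V\|^2,\qquad\beta=\mathbb E\|g_S\|^2,\qquad|u|_S^2=\frac{u^TS^{-1}u}{n}.$$
Then $\beta>\kappa\alpha$.

Let $V_1,\dots,V_R$ be independent copies of $V$ on the uniform sample space $\Omega$ of size $(2m)^R$. For $z\in\mathbb R^R$, set $Y(z)=\sum_rz_rV_r$. Note that $\mathbb E|Y(z)|_S^2=|z|^2$.

*Definition 3:* For a finite set $\mathcal B$, a subspace $H\subseteq(\mathbb R^R)^{\mathcal B}$ is *$\delta$-flat* if
$$\sum_{\nu\in\mathcal B}|z_\nu|_\infty^2\le\delta^2\sum_{\nu\in\mathcal B}|z_\nu|^2\quad\text{for all }z\in H .$$

*Lemma 4:* For each $\varepsilon\in(0,1)$ there is $\delta>0$, independent of $R$ and $\mathcal B$, such that every $z$ in a $\delta$-flat subspace satisfies
$$\sum_\nu\mathbb E\|Y(z_\nu)\|^2\ge(1-\varepsilon)\beta\sum_\nu|z_\nu|^2 .$$

*Proof:* Take any sequence of unit vectors $z$, of arbitrary dimensions, with $|z|_\infty\to0$. By Lindeberg's theorem, $Y(z)$ converges in law to $g_S$. By Fatou's lemma, $\liminf\mathbb E\|Y(z)\|^2\ge\beta$.

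Hence there is $\delta_0>0$ such that $\mathbb E\|Y(z)\|^2\ge(1-\varepsilon/2)\beta|z|^2$ whenever $|z|_\infty\le\delta_0|z|$. For every $z$, it follows that
$$\mathbb E\|Y(z)\|^2\ge(1-\varepsilon/2)\beta|z|^2-\beta\delta_0^{-2}|z|_\infty^2 .$$
Sum over $\nu$ and take $\delta^2=\varepsilon\delta_0^2/2$. ■

The next lemma turns a subspace into a game.

*Lemma 5:* Let $\varepsilon,\delta$ be as in Lemma 4. There is an integer $M$ such that every rational subspace $H\subseteq(\mathbb R^R)^{\mathcal B}$ yields a rational symmetric coupling matrix $C$, for $N$ agents indexed by $\mathcal B\times\Omega\times\{1,\dots,M\}$, with the following properties.

1) For $z\in H$, the vector $u(z)$ with blocks $u_{\nu,\omega,s}=Y(z_\nu)(\omega)$ satisfies
$$-u(z)^TCu(z)\ge(1-\varepsilon)\frac{N}{|\mathcal B|}\sum_\nu|z_\nu|^2 .$$

2) If $H$ is $\delta$-flat, then $\rho(C)\le\dfrac{1+2\varepsilon}{(1-\varepsilon)\beta}$.

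For fixed $R$, the matrix $C$ is computable in polynomial time.

*Proof:* Put $\beta_1=(1-\varepsilon)\beta$, and take $c_0,c_1>0$ with $c_0|u|_S^2\le\|u\|^2\le c_1|u|_S^2$. Choose positive integers $\Lambda,M$ with
$$\Lambda\ge(1+1/\varepsilon)c_1/\beta_1,\qquad\Lambda/M\le\varepsilon\min\{1,c_0/\beta_1\}.$$
Write $j=(\nu,\omega)$, and extend $|\cdot|_S^2$ to block vectors by summation. Let $W$ be the subspace of all $y=(Y(z_\nu)(\omega))_j$ with $z\in H$. Decompose any $y$ as $y'+y''$, with $y'\in W$ and $y''$ orthogonal to $W$ for $|\cdot|_S$. Define
$$\Phi(y)=|y'|_S^2-\Lambda|y''|_S^2 .$$
This quadratic form has a rational symmetric matrix with blocks $\Phi_{jj'}$, computable by linear algebra. For distinct agents $(j,s)$ and $(j',s')$, set
$$C_{(j,s),(j',s')}=-\Phi_{jj'}/M .$$
With $\bar u_j=M^{-1}\sum_su_{j,s}$, we have
$$-u^TCu=M\Phi(\bar u)-\frac1M\sum_{j,s}u_{j,s}^T\Phi_{jj}u_{j,s}. \tag{11}$$
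Since $|\Phi(y)|\le\Lambda|y|_S^2$ for all $y$, the last term has absolute value at most $(\Lambda/M)|u|_S^2$.

For $u=u(z)$ we have $\bar u\in W$, so
$$M\Phi(\bar u)=|u|_S^2=\frac{N}{|\mathcal B|}\sum_\nu|z_\nu|^2 .$$
Together with (11), this proves 1).

If $H$ is $\delta$-flat, Lemma 4 gives, for every $y$,
$$\beta_1|y'|_S^2\le\sum_j\|y_j-y_j''\|^2\le(1+\varepsilon)\sum_j\|y_j\|^2+(1+1/\varepsilon)c_1|y''|_S^2 .$$
Hence $\Phi(y)\le(1+\varepsilon)\beta_1^{-1}\sum_j\|y_j\|^2$. By convexity, $M\|\bar u_j\|^2\le\sum_s\|u_{j,s}\|^2$. The last term of (11) is at most $\varepsilon\beta_1^{-1}\sum_{j,s}\|u_{j,s}\|^2$ in absolute value. Adding the two bounds proves 2). ■

*Theorem 3:* Under Assumptions 1 and 2, let all agents share one strategy set and one strongly convex local cost. Then
$$\sup_{N\ge2,\ C\ne0}\ \frac{\bar\rho(C)}{\rho(C)}=\tau .$$
In particular, $K_n$ cannot be lowered in (9) for any $n$.

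*Proof:* A nonzero coupling matrix has trace zero and hence a negative eigenvalue, so $0<\rho(C)<\infty$. Theorem 1 gives the upper bound.

For the lower bound, fix $\varepsilon,\delta$ as above and an integer $k\ge1/\delta$. Take $|\mathcal B|=1$ and $R=dk^2$. Let $z^1,\dots,z^d$ have disjoint supports, each consisting of $k^2$ entries equal to $1/k$. These are unit vectors, and their span $H$ is $\delta$-flat. Let $C$ be given by Lemma 5.

The vectors $Y(z^p)$, $1\le p\le d$, are independent copies of a bounded vector with covariance $S$. Thus $\hat S=d^{-1}\sum_pY(z^p)Y(z^p)^T$ converges to $S$ in mean as $d\to\infty$. Every $Q$ in the bounded set $\mathcal Q$ satisfies $\langle Q,S\rangle=\mathbb E\,V^TQV\le\alpha$. For large $d$, therefore,
$$\mathbb E\max_{Q\in\mathcal Q}\langle Q,\hat S\rangle\le(1+\varepsilon)\alpha .$$

Suppose $r\operatorname{diag}(Q_i)+C\succeq0$ with $r\ge0$ and $Q_i\in\mathcal Q$. Evaluate this form at $u(z^p)$ and average over $p$. Lemma 5 gives $rN(1+\varepsilon)\alpha\ge(1-\varepsilon)N$. Consequently,
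$$\frac{\bar\rho(C)}{\rho(C)}\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)(1+2\varepsilon)}\,\frac\beta\alpha ,$$
which exceeds $\kappa$ for small $\varepsilon$. Since $\kappa<\tau$ was arbitrary, the equality follows. The last assertion follows by taking the cost (7). ■

## V. Computational Limits

Theorem 3 concerns one family of certificates. To treat every efficient test, we show that flatness is hard to recognize. A vector of $H$ may put all its mass on a vanishing fraction of the blocks, so the estimate must be proved in mean square.

*Lemma 6:* For every $\delta>0$ there are an integer $R$ and a polynomial-time map from the formulas of Section II-C to rational subspaces $H\subseteq(\mathbb R^R)^{\mathcal B}$ such that:

1) if the formula is satisfiable, $H$ contains a vector whose blocks are all standard basis vectors;

2) if it is $\varepsilon_0$-unsatisfiable, $H$ is $\delta$-flat.

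*Proof:* *Step 1: one round.* The *labels* of a clause are the seven satisfying assignments of its variables. Draw a uniform clause $c$. Draw a *query* $e$, which is a blank symbol $\bot$ with probability $1/2$ and a uniform variable of $c$ otherwise. The *answer* $\sigma|_e$ of a label $\sigma$ is its value on that variable, or a blank if $e=\bot$. For a function $h(c,\sigma)$, put
$$Gh(e,a)=\mathbb E\Big[\sum_{\sigma:\ \sigma|_e=a}h(c,\sigma)\ \Big|\ e\Big],\qquad Th(c)=\sum_\sigma h(c,\sigma).$$
The squared norm $\|\cdot\|_{L^2}^2$ averages over clauses or queries and sums over labels or answers. We claim that there is $\theta\in(0,1)$, depending only on $\varepsilon_0$, such that every $\varepsilon_0$-unsatisfiable formula satisfies
$$\|Gh\|_{L^2}\le\theta\,\|Th\|_{L^2}\quad\text{for all }h\ge0. \tag{12}$$

Let $G_1$ be the same operator for the experiment conditioned on $e\ne\bot$. Jensen's inequality gives $\|G_1f\|_{L^2}\le\|T|f|\|_{L^2}$ for every real $f$. Write $h(c,\sigma)=w(c)p(c,\sigma)$, where $w=Th$ and each $p(c,\cdot)$ is a probability vector. Normalize $\mathbb Ew^2=1$, and let $t\in[0,1]$ be the standard deviation of $w$.

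Assign to each variable $e$ a value maximizing the probability vector $G_1p(e,\cdot)$. If this assignment violates a clause, every label of that clause disagrees with it on at least one variable. Hence
$$\|G_1p\|_{L^2}^2\le\mathbb E\max_aG_1p(e,a)\le1-\varepsilon_0/3 .$$
The decomposition $h=(\mathbb Ew)p+(w-\mathbb Ew)p$ now gives $\|G_1h\|_{L^2}\le\sqrt{1-\varepsilon_0/3}+t$. Also $\|G_1h\|_{L^2}\le1$. Therefore
$$\|Gh\|_{L^2}^2\le\tfrac12(1-t^2)+\tfrac12\min\big\{1,\sqrt{1-\varepsilon_0/3}+t\big\}^2 .$$
The right side is continuous and strictly below one on $[0,1]$, which proves (12).

*Step 2: the subspace.* Fix integers $1\le k\le L$. Let $\mathcal B$ consist of the $L$-tuples of clauses. A label of $\nu\in\mathcal B$ is a tuple of clause labels, so there are $R=7^L$ of them.

Draw $\nu$ uniformly and, independently, a uniform $k$-element set $U$ of positions. The query $e$ consists of $U$, an independent one-round query at each position in $U$, and the clause itself at every other position. A label answers as in Step 1 at the positions in $U$, and with its whole clause label elsewhere.

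Let $H$ consist of all $z$ such that, for every query $e$ and answer $a$, the sum
$$y_e(a)=\sum_{\sigma:\ \sigma|_e=a}z_\nu(\sigma)$$
is the same for all $\nu$ that can occur with $e$. For fixed $k$ and $L$, these are polynomially many rational equations. A satisfying assignment gives each $\nu$ a label whose answer depends only on $e$. This proves 1).

*Step 3: flatness.* Suppose the formula is $\varepsilon_0$-unsatisfiable. Take $z\in H$ with $\mathbb E|z_\nu|^2=1$. Put $h(\nu,\sigma)=z_\nu(\sigma)^2/|z_\nu|$, with $h(\nu,\cdot)=0$ if $z_\nu=0$. Then $\sum_\sigma h(\nu,\sigma)=|z_\nu|$.

Let $G_U$ apply $G$ at the positions in $U$ and the identity elsewhere. Operators at different positions commute and preserve nonnegativity. We may therefore replace them by $T$ one position at a time, using (12) in $U$ and $\|f\|_{L^2}\le\|Tf\|_{L^2}$ for $f\ge0$ elsewhere. This gives
$$\|G_Uh\|_{L^2}\le\theta^k\|T^{\otimes L}h\|_{L^2}=\theta^k. \tag{13}$$

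Let $s=s(\nu,e)$ be the largest value of $\min\{|z_\nu(\sigma)|,|z_\nu(\sigma')|\}$ over distinct labels with the same answer. Two distinct labels can have the same answer only if a fixed position where they differ lies in $U$. This has probability $k/L$, so
$$\mathbb E[s^4\mid\nu]\le\frac kL\sum_{\sigma\ne\sigma'}z_\nu(\sigma)^2z_\nu(\sigma')^2\le\frac kL|z_\nu|^4 .$$
Thus $\mathbb E[s^2\mid\nu]\le\sqrt{k/L}\,|z_\nu|^2$, and $\zeta=7^ks$ satisfies $\|\zeta\|_{L^2}\le7^k(k/L)^{1/4}$.

Let $m_{\nu,e}(a)$ be the largest $|z_\nu(\sigma)|$ with $\sigma|_e=a$, or zero if there is no such label. At most $7^k$ labels share an answer, and all but the largest of their entries are at most $s$ in absolute value. Hence
$$\big|\,|y_e(a)|-m_{\nu,e}(a)\big|\le\zeta,\qquad|z_\nu|_\infty\le|y_e|_\infty+\zeta. \tag{14}$$

Let $a_e$ maximize $|y_e(a)|$, and put $\eta=\theta^{k/2}$. By (14) and the arithmetic-geometric mean inequality,
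$$|y_e|_\infty\le m_{\nu,e}(a_e)+\zeta\le\frac1{2\eta}\sum_{\sigma:\ \sigma|_e=a_e}h(\nu,\sigma)+\frac\eta2|z_\nu|+\zeta .$$
Given $e$, the clauses of $\nu$ are independent, so the conditional mean of the sum is $G_Uh(e,a_e)$. Take conditional means and then $L^2$ norms. By (13),
$$\big(\mathbb E|y_e|_\infty^2\big)^{1/2}\le\frac{\theta^k}{2\eta}+\frac\eta2+\|\zeta\|_{L^2}=\eta+\|\zeta\|_{L^2}.$$
Using (14) again,
$$\big(\mathbb E|z_\nu|_\infty^2\big)^{1/2}\le\theta^{k/2}+2\cdot7^k(k/L)^{1/4}.$$
Choosing first $k$ and then $L$ large makes the right side at most $\delta$. ■

*Definition 4:* *Testing monotonicity within a factor $\kappa\ge1$* means distinguishing $\rho(C)>1$ from $\rho(C)\le1/\kappa$, given a rational coupling matrix $C$ of any size.

In the first case the game is not monotone. In the second it stays monotone when its coupling is multiplied by $\kappa$.

*Theorem 4:* Under Assumptions 1 and 2, fix a strategy set and a strongly convex local cost common to all agents, and fix $\kappa\ge1$.

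1) If $\kappa>\tau$, monotonicity can be tested within the factor $\kappa$ in polynomial time.

2) If $\kappa<\tau$, this task is NP-hard.

In particular, if $\|u\|^2=u^TQu$ for some matrix $Q$, the game is monotone exactly when $I_N\otimes Q+C\succeq0$. For every other strongly convex cost, deciding monotonicity is coNP-hard.

*Proof:* 1) Take $t\in(\tau/\kappa,1)$, and take $c>0$ so small that $cI\in\operatorname{int}\mathcal Q$. The compact set $t\mathcal Q+(1-t)cI$ lies in $\operatorname{int}\mathcal Q$. Hence it lies in a rational polytope $\mathcal P\subset\mathcal Q$, which does not depend on the input. Put
$$\mu=\max_{Q_1,\dots,Q_N\in\mathcal P}\lambda_{\min}\big(\operatorname{diag}(Q_i)+C\big).$$
If the game is not monotone, then $\mu<0$. If $\rho(C)\le1/\kappa$, Theorem 1 gives $\bar\rho(C)<t$, and so $\mu\ge(1-t)c$. The objective is concave, Lipschitz and efficiently approximable, and the domain is an explicit rational polytope. The ellipsoid method [19] therefore computes $\mu$ to any fixed additive accuracy in polynomial time.

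2) Use the construction of Section IV-C for this $\kappa$. Choose $\varepsilon$ so small that
$$\rho_+:=\frac{1-\varepsilon}{\alpha}>\kappa\rho_-,\qquad\text{where}\quad\rho_-:=\frac{1+2\varepsilon}{(1-\varepsilon)\beta}.$$
Apply Lemma 6 with the $\delta$ of Lemma 4, and then apply Lemma 5.

If the formula is $\varepsilon_0$-unsatisfiable, then $\rho(C)\le\rho_-$. If it is satisfiable, take $z\in H$ with standard basis vectors as blocks. Each $Y(z_\nu)$ has the law of $V$, so $u=u(z)$ satisfies
$$\sum_i\|u_i\|^2=N\alpha,\qquad-u^TCu\ge(1-\varepsilon)N .$$
Thus $\rho(C)\ge\rho_+$. Multiplying $C$ by a fixed rational number strictly between $1/\rho_+$ and $1/(\kappa\rho_-)$ completes the reduction.

The last assertions follow from Lemmas 1 and 3 and from part 2) with $\kappa=1$. ■

## VI. Examples

*Example 1 (a monotone game with no certificate):* Take two agents with the cost (7), $n=2$, and
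$$C_{12}=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
The bound $|u_1^TC_{12}u_2|\le|u_1|_1|u_2|_1$ is attained, so $\rho(C)=1$. Every $Q\in\mathcal Q$ has trace at most two. Since $C^2=2I$, the matrix $X=\sqrt2I-C$ is positive semidefinite, and
$$\langle r\operatorname{diag}(Q_i)+C,X\rangle\le4\sqrt2\,r-8 .$$
Hence $\bar\rho(C)\ge\sqrt2$, with equality for $Q_i=I$. With more agents the loss can approach $K_2=1+2/\pi\approx1.637$, but never exceed it.

*Example 2 (smooth extremal costs):* Restrict (7) to $x_a\ge\epsilon$, where $0<\epsilon<1/n$. The cost then extends to a convex $C^2$ function on $\mathbb R^n$, so it is admissible in [3]. Its curvature norm dominates $|\cdot|_1$, and each standard basis vector has squared norm at most $1/(1-(n-1)\epsilon)$. Thus $\tau\ge(1-(n-1)\epsilon)K_n$, and $K_n$ remains optimal among such costs.

*Example 3 (a fixed cubic cost):* Let $\ell(x)=(x_1^3+x_2^3)/6$ on the triangle $\{x\in[1,2]^2:x_1+x_2\ge3\}$. Then
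$$q(u)=\min\{u_1^2+2u_2^2,\ 2u_1^2+u_2^2\}.$$
The dual of the curvature norm has square $\max\{p_1^2+p_2^2/2,\ p_1^2/2+p_2^2\}$, which is not a quadratic form. By Theorem 4, deciding monotonicity is coNP-hard for this one cost.

*Example 4 (logit games):* Let each agent mix over $d$ actions, with negative entropy as its local cost. The curvature norm is $|\cdot|_1$ on the vectors of sum zero. For $d=2$, monotonicity is an eigenvalue condition. For $d=3$, the unit ball is a hexagon, and deciding monotonicity is coNP-hard.

## VII. Conclusion

A monotone linearly coupled game with strategies of dimension at most $n$ becomes a monotone linear-quadratic game plus convex local terms once its coupling is divided by $1+2(n-1)/\pi$, and this constant is optimal. For a fixed common strongly convex cost, one Gaussian constant $\tau$ gives both the exact loss of quadratic certificates and the NP-hardness threshold. With symmetric coupling, the local costs are quadratic on the equilibrium set itself.

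The complexity at the single value $\kappa=\tau>1$ is not settled here. The extremal games use many agents and unrestricted interference graphs, so smaller constants may hold for a prescribed graph. It also remains to solve the certificate inequality efficiently using only communication between neighbors.
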